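# ON THE CRITICAL KNOT RATIO FOR DERIVATIVE ESTIMATION IN SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nearly equally spaced knots and a regular design, the $i$th derivative of a regression spline of order $m$ has bias $O(h^{m-i})$, where $h$ is the largest knot spacing. We ask how unequal neighboring spacings may be before this fails. For all $m\ge3$ and $1\le i\le m-2$, we determine the logarithm of the critical ratio to within a factor $1+7^{-m}$. For the slope of a cubic spline, the critical ratio lies between 1.5813 and 1.5817. When $m$ exceeds an absolute constant, we determine it exactly for all these $i$, and geometric knots are the worst case. For any ratio above our upper bound, there are knots and an infinitely differentiable regression function for which the bias is unbounded, although the spacings and the variance tend to zero.

*Key words and phrases:* Asymptotic bias, derivative estimators, geometric knots, local mesh ratio, lower bounds, regression splines, Wirtinger's inequality.

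## 1. Introduction

A regression spline can be given more resolution in one region by placing more knots there. The knot spacings then shrink as the region is approached, and one must decide how quickly they may shrink. This paper studies that question for the estimation of derivatives.

Consider the model
$$y_j=g(x_j)+\epsilon_j,\qquad j=1,\ldots,n,$$
with design points in $[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2$. Zhou and Wolfe (2000) estimate $g^{(i)}$, $1\le i\le m-2$, by differentiating the least squares spline of order $m$. They obtain a bias of order $h^{m-i}$ when the largest knot spacing is at most a constant multiple of the smallest. The same restriction is standard in later work, such as Huang (2003) and Cattaneo, Farrell and Feng (2020). Zhou and Wolfe remark that it can be relaxed to a growth condition involving an unspecified constant. We find how far it can be relaxed if the order of the bias is to be kept.

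For the function itself no restriction is needed at the population level, because the $L_2$ spline projector is bounded in the maximum norm for all knots (Shadrin (2001)). For derivatives, the decay of inverse band matrices (Demko (1977)) shows that some ratio larger than one between neighboring spacings is harmless. That argument passes through the B-spline condition number, so the ratio it yields is exponentially close to one in $m$. Much better conditions are known for merely continuous piecewise polynomials (Crouzeix and Thomée (1987), Diening, Storn and Tscherpel (2021)), but they do not cover smooth splines.

The closest results concern spline interpolation of degree $2m-1$, whose derivative of order $m+i$ corresponds to our problem. For the interpolant itself, the critical ratio is $(3+\sqrt5)/2$ in the cubic case (see de Boor (1976)), and Friedland and Micchelli (1978) treated higher degrees by means of oscillation matrices. Under the duality in Volkov (2019), these results correspond to $i=m-1$, outside our range. For other derivatives, divergence examples on geometric knots are due to Volkov; see the survey by Volkov and Subbotin (2015).

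Our counterexample adapts that construction to regression. The main contribution is the converse: no knot sequence is appreciably worse than a geometric one, and for large $m$ none is worse at all. We know of no earlier sufficient condition that comes close to the geometric examples for general $m$ and $i$.

Section 2 defines the estimator and two explicit ratios. Section 3 states the results, Section 4 gives extensions, and Section 5 contains the proofs.

## 2. Spline Derivative Estimators and Two Ratios

Throughout, $m\ge3$ and $1\le i\le m-2$. Given knots $0=t_0<\cdots<t_{k+1}=1$, write
$$I_j=[t_{j-1},t_j],\qquad h_j=t_j-t_{j-1},\qquad h=\max_j h_j,\qquad h_{\min}=\min_j h_j.$$
Let $h(x)$ be the length of a knot interval containing $x$. The space $S(m,\underline t)$ consists of the $C^{m-2}$ functions that are polynomials of degree less than $m$ on each $I_j$. The least squares fit from this space is $\hat g$, and the estimator of $g^{(i)}$ is $\hat g^{(i)}$.

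Let $Q_n$ be the empirical distribution of the design. Denote by $P_n$ and $P$ the orthogonal projections onto $S(m,\underline t)$ in $L_2(Q_n)$ and $L_2[0,1]$. Then $E\hat g=P_ng$.

The first ratio is $\rho_0=\exp(\pi/\omega_0)$, where $\omega_0$ is the unique positive solution of
$$\Phi(\omega):=\sum_{l=m-i}^{m+i}\arctan\frac l\omega=\frac\pi2. \tag{1}$$
For $i=1$, the addition formula for the tangent gives
$$\rho_0=\exp\big(\pi/\sqrt{3m^2-1}\big).$$
The second ratio is the algebraic number
$$\rho_1=\inf\{\rho>1:T(\rho)<0\},\qquad T(\rho)=\sum_{j=0}^{2m-1}\binom{2m-1}{j}\frac{(-1)^{m+j}}{1+\rho^{m+i-j}}. \tag{2}$$
Up to normalization, $T$ is a value of the generalized Euler–Frobenius polynomial that governs geometric knots (Feng and Kozak (1981), Höllig (1981)).

## 3. Asymptotic Results

The knots may depend on $n$. We use two assumptions.

A1 (**Local condition on the knots**)

For a fixed $\rho>1$, we have $\rho^{-1}\le h_{j+1}/h_j\le\rho$ for $1\le j\le k$, and $h\to0$.

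A2 (**Local condition on the design**)

For a distribution $Q$ with a positive continuous density $q$ on $[0,1]$,
$$\Delta_n:=\max_j\ \sup_{J\subset I_j}\frac{|Q_n(J)-Q(J)|}{h_j}\to0,$$
where $J$ ranges over intervals.

Assumption A1 places no bound on $h/h_{\min}$. When that ratio is bounded, A2 follows from the design condition of Zhou and Wolfe (2000). For $x_j=j/n$ we have $\Delta_n\le 2/(nh_{\min})$.

**Theorem 3.1.** *There is an absolute constant $m_0$ with the following property. Assume A1 and A2, and suppose that*
$$\rho<\rho_0,\qquad\text{or}\qquad m\ge m_0\ \text{ and }\ \rho<\rho_1. \tag{3}$$
*There are $c,C>0$, depending only on $m,i,\rho$ and $q$, such that whenever $h+\Delta_n\le c$, the fit is unique and, for every $g\in C^i[0,1]$,*
$$\|E\hat g^{(i)}-g^{(i)}\|_\infty\le C\inf_{\psi\in S(m-i,\underline t)}\|g^{(i)}-\psi\|_\infty, \tag{4}$$
$$\operatorname{Var}\hat g^{(i)}(x)\le \frac{C\sigma^2}{n\,h(x)^{2i+1}},\qquad 0\le x\le1. \tag{5}$$
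*In particular, the bias tends to zero uniformly, and it is at most $Ch^{m-i}\|g^{(m)}\|_\infty$ if $g\in C^m[0,1]$. Uniqueness and (5) do not require (3).*

Beyond $\rho_1$, the bias can grow as a power of the global ratio $h/h_{\min}$.

**Theorem 3.2.** *Let $\rho>\rho_1$ and $x_j=j/n$.*

(a) *There is a $\kappa>0$ such that the following holds. Let $a_n\to0$, $b_n/a_n\to0$ and $nb_n^{2i+1}\to\infty$. Then there are knots satisfying A1 and A2, with $h\asymp a_n$ and $h_{\min}\asymp b_n$, and functions $g_n\in C^\infty[0,1]$ with $\|g_n^{(l)}\|_\infty\le C_lh^{m-l}$ for all $l\ge0$, such that for large $n$*
$$|(P_ng_n-g_n)^{(i)}(1/2)|\ge c\,h^{m-i}(h/h_{\min})^\kappa .$$

(b) *There are knots satisfying A1 and A2, and a fixed $g\in C^\infty[0,1]$, for which*
$$\sup_x\operatorname{Var}\hat g^{(i)}(x)\to0\qquad\text{but}\qquad\limsup_{n\to\infty}|E\hat g^{(i)}(1/2)-g^{(i)}(1/2)|=\infty .$$

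Define the *critical ratio* $\rho^*=\rho^*(m,i)$ as the supremum of those $\rho$ for which A1 and A2 imply $\|E\hat g^{(i)}-g^{(i)}\|_\infty=O(h^{m-i})$ for every $g\in C^m[0,1]$.

**Theorem 3.3.** *For all $m\ge3$ and $1\le i\le m-2$,*
$$\log\rho_0\le\log\rho^*\le\log\rho_1\le(1+7^{-m})\log\rho_0 . \tag{6}$$
*If $m\ge m_0$, then $\rho^*=\rho_1$. For fixed $i$,*
$$\lim_{m\to\infty}m\log\rho^*(m,i)=\pi\tan\frac{\pi}{4i+2}.$$

**Remark 1.** For low orders, (6) gives the following bounds, rounded outward.

| Spline | $i$ | Lower bound for $\rho^*$ | Upper bound for $\rho^*$ |
|---|---|---|---|
| quadratic ($m=3$) | 1 | 1.851 | 1.856 |
| cubic ($m=4$) | 1 | 1.5813 | 1.5817 |
| cubic ($m=4$) | 2 | 1.2947 | 1.2949 |
| quartic ($m=5$) | 1 | 1.4408 | 1.4409 |
| quartic ($m=5$) | 2 | 1.2284 | 1.2285 |

**Remark 2.** Since $\omega_0$ increases with $m$ and with $i$, we always have $\rho_1<2$. A rule that only keeps neighboring spacings within a factor of two therefore does not protect any of these derivative estimators.

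**Remark 3.** We have not computed $m_0$. For the finitely many pairs $(m,i)$ with $m<m_0$, we prove only (6), and the equality $\rho^*=\rho_1$ is left open.

## 4. Extensions

**Random design.** Let the design points be i.i.d. with a positive continuous density and independent of the errors. Let the knots be deterministic with $nh_{\min}/\log n\to\infty$. Divide each $I_j$ into $L$ equal parts. By Bernstein's inequality and a union bound, $Q_n(J)/Q(J)\to1$ in probability, uniformly over the parts $J$. Thus $\Delta_n\le C/L+o_P(1)$ for every fixed $L$, and so $\Delta_n=o_P(1)$. Under A1 and (3), the bounds (4) and (5) then hold for the conditional bias and variance, with probability tending to one.

**Spline interpolation.** Let $\mathcal If\in S(2m,\underline t)$ match $f$ at all knots and match its first $m-1$ derivatives at 0 and 1. Integration by parts gives the classical identity $(\mathcal If)^{(m)}=Pf^{(m)}$. Our proofs treat $P$ before $P_n$. They therefore show that
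$$\|(\mathcal If)^{(m+i)}\|_\infty\le C\|f^{(m+i)}\|_\infty$$
holds uniformly over knots with neighboring ratios at most $\rho$ under (3), and that it fails for $\rho>\rho_1$.

## 5. Proofs

A logarithmic change of variable turns A1 into an upper bound on the gaps between knots. It also turns a weighted spline energy into a form with constant coefficients, to which Wirtinger's inequality applies. This gives $\rho_0$, and a small oscillating correction of the weight gives $\rho_1$. The use of splines that vanish at their knots goes back to Birkhoff and de Boor (see de Boor (1976)) and is central in Shadrin (2001). Weighted positivity in logarithmic variables is familiar for higher order elliptic equations; see Mayboroda and Maz'ya (2014).

Write $\iota=\sqrt{-1}$ and $\partial=d/du$. For real $s$, define an operator and its symbol by
$$L_s=(-1)^m\prod_{j=0}^{2m-1}(\partial+m+s-j),\qquad p_s(\xi)=\prod_{j=0}^{2m-1}\{\xi-\iota(m+s-j)\}.$$
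For $p=p_i$, pairing opposite factors gives
$$p(\xi)=\xi\prod_{l=1}^{m-i-1}(\xi^2+l^2)\prod_{l=m-i}^{m+i}(\xi-\iota l). \tag{7}$$
Thus $p(\xi)=|p(\xi)|e^{-\iota\Phi(\xi)}$ for $\xi>0$. For $\omega>0$ and $\tau=\pi/\omega$, put
$$\varphi(u)=\sum_{l\text{ odd}}\frac{e^{\iota l\omega u}}{p_s(l\omega)},\qquad \Gamma_s(\omega)=\sum_{l=1,3,\ldots}\operatorname{Re}\frac1{p_s(l\omega)} .$$
The function $\varphi$ is real. By Poisson summation, with $\delta_u$ the unit mass at $u$,
$$\varphi(u+\tau)=-\varphi(u),\qquad\varphi(0)=2\Gamma_s(\omega),\qquad L_s\varphi=\tau\sum_{j\in\mathbb Z}(-1)^j\delta_{j\tau}. \tag{8}$$

Expand $1/p$ in partial fractions and use the symmetric sum $\sum_{l\text{ odd}}(\lambda+\iota l\omega)^{-1}=(\tau/2)\tanh(\lambda\tau/2)$. This yields
$$2(2m-1)!\,\Gamma_i(\pi/\tau)=\tau\,T(e^\tau). \tag{9}$$
Put $\omega_1=\pi/\log\rho_1$. We begin with four lemmas.

**Lemma 5.1.** *If $\omega\ge\omega_0/1.01$, then for real $\xi$ and $l\ge1$,*
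$$|p(\omega\xi)|\le\omega^{2m}(\xi^2+0.27)^m,\qquad\Big|\frac{p(\omega)}{p(l\omega)}\Big|\le\Big(\frac{1.27}{l^2+0.27}\Big)^m. \tag{10}$$
*Moreover, $\omega_0/(1+7^{-m})\le\omega_1<\omega_0$ and $\Gamma_i(\omega_1)=0$.*

**Proof of Lemma 5.1.** At $\omega=(i+1/2)m$, the numbers $l/\omega$ in (1) are at most $8/9$ and sum to 2. Since $\arctan x\ge\pi x/4$ on $[0,1]$, it follows that $\omega_0\ge(i+1/2)m$.

Hence, for $\omega\ge\omega_0/1.01$, we have $m+i\le\omega$. The average of the $2m$ numbers $(m+i-j)^2/\omega^2$ is
$$\frac{(i+1/2)^2+(4m^2-1)/12}{\omega^2}\le1.01^2\Big(\frac19+\frac4{27}\Big)<0.27 .$$
The functions $\log(\xi^2+t)$ and $\log\{(1+t)/(l^2+t)\}$ are concave and nondecreasing in $t$, so Jensen's inequality gives (10). In particular, as $m\ge3$,
$$\sum_{l=3,5,\ldots}\Big|\frac{p(\omega)}{p(l\omega)}\Big|\le7^{-m}\sum_{l=3,5,\ldots}\Big(\frac{8.89}{l^2+0.27}\Big)^3<0.94\cdot7^{-m}. \tag{11}$$

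For $\omega\ge\omega_0$, the first term of $\Gamma_i(\omega)$ is nonnegative and the others are positive. Thus $\Gamma_i(\omega)>0$ there.

For $\omega\ge\omega_0/1.01$, the angles $\alpha_l=\arctan(l/\omega)$ in (1) are at most $\pi/4$. Therefore $-\omega\Phi'(\omega)=\sum\sin\alpha_l\cos\alpha_l$ lies between $2\Phi(\omega)/\pi$ and $\Phi(\omega)$. Take $\varepsilon=7^{-m}$ and $\omega=\omega_0/(1+\varepsilon)$. Integration gives
$$\log(1+\varepsilon)\le\Phi(\omega)-\pi/2\le\pi\varepsilon/2,$$
so $\cos\Phi(\omega)\le-0.99\varepsilon$. By (11), $\Gamma_i(\omega)<0$. The claims about $\omega_1$ follow from (9) and continuity. $\square$

Let $H^m$ be the real Sobolev space on the line, with $\|f\|_{H^m}^2=\sum_{l=0}^m\int(f^{(l)})^2$. A *$\tau$-net* is an increasing sequence $(u_j)_{j\in\mathbb Z}$, unbounded in both directions, with all gaps at most $\tau$. Wirtinger's inequality states that $\int r^2\le(\delta/\pi)^2\int r'^2$ on an interval of length $\delta$ at whose ends $r$ vanishes.

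Define
$$B_s(F,f)=\int\Big\{\prod_{j=0}^{m-1}(\partial+m+s-j)F\Big\}\Big\{\prod_{j=0}^{m-1}(\partial+m-1-s-j)f\Big\}du=\langle L_sF,f\rangle .$$
The substitution $z=e^u$ shows that
$$B_s(F,f)=\int_0^\infty\{z^{m+s}F(\log z)\}^{(m)}\{z^{m-1-s}f(\log z)\}^{(m)}dz. \tag{12}$$

For $\omega\in\{\omega_0,\omega_1\}$, let $\tilde p(\xi)=\omega^{-2m}p(\omega\xi)$. Let $B$ be the bilinear form with symbol $\tilde p$. Up to a positive factor, it is $B_i$ written in the variable $\omega u$. The symmetric part of $B$ has symbol
$$\operatorname{Re}\tilde p(\xi)=(\xi^2-\omega_0^2/\omega^2)\,U(\xi^2), \tag{13}$$
where $U$ is a monic polynomial of degree $m-1$. Let $A$ be the symmetric form with symbol $(\xi^2-1)U(\xi^2)$.

**Lemma 5.2.** *If $r\in H^m$ vanishes on a $\pi$-net, then*
$$A(r,r)\ge\frac{\mathcal E(r)}{2m},\qquad\text{where}\quad\mathcal E(r)=\int(r'^2-r^2)+\|r''+r\|_{H^{m-2}}^2 .$$
*If the gaps are at most $\delta<\pi$, then $\mathcal E(r)\ge c\|r\|_{H^m}^2$ with $c=c(m,\delta)>0$.*

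**Proof of Lemma 5.2.** The function $\Phi$ decreases from $(i+1/2)\pi$ to 0. For $1\le l\le i-1$, define $\xi_l$ by $\Phi(\xi_l)=(l+1/2)\pi$. Since $\xi\Phi(\xi)$ increases, $\xi_l\le\omega_0/(2l+1)$.

By (7), $U(y)=yU_1(y)$, where the $m-2$ zeros of $U_1$ are
$$-l^2/\omega^2\quad(1\le l\le m-i-1)\qquad\text{and}\qquad\xi_l^2/\omega^2\quad(1\le l\le i-1). \tag{14}$$
The positive zeros sum to at most $1.01^2(\pi^2/8-1)<1/4$. Hence $|U_1(y)|\le U_1(1)$ on $[0,1]$. On $[1,\infty)$, $U_1$ increases and $U_1(y)\ge\frac34y^{m-2}$.

It follows that $U(1)-U(y)\ge(1-y)U_1(1)$ on $[0,1]$, and that $U(y)-U(1)\ge(y-1)U_1(y)$ on $[1,\infty)$. Thus, for all $y\ge0$,
$$(y-1)U(y)\ge U(1)(y-1)+\tfrac34(y-1)^2\max(1,y)^{m-2},\qquad U(1)\ge\tfrac34 .$$
By Wirtinger's inequality, $\int(r'^2-r^2)\ge0$ on each gap. The first claim now follows from Plancherel's identity.

If the gaps are at most $\delta<\pi$, then $\int(r'^2-r^2)$ controls $\|r\|_{H^1}^2$. The higher derivatives are controlled through
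$$r^{(l+2)}=(r''+r)^{(l)}-r^{(l)}. \tag{15}$$
This proves the second claim. $\square$

**Lemma 5.3.** *Assume (3) and let $\tau=\log\rho$. There are $s>i$ and $c>0$, depending only on $m,i,\rho$, with the following property. If $f\in H^m$ is nonzero, has compact support and vanishes on a $\tau$-net, then there is a nonzero $F\in H^m$ that vanishes wherever $f$ does and satisfies*
$$B_s(F,f)\ge c\|F\|_{H^m}\|f\|_{H^m}.$$

**Proof of Lemma 5.3.** The coefficients of $B_s$ are continuous in $s$, so it is enough to prove the inequality for $s=i$. Take $\omega=\omega_0$ in the first case of (3) and $\omega=\omega_1$ in the second. After rescaling, we must prove it for $B$ and a net with gaps at most $\omega\tau<\pi$.

If $\omega=\omega_0$, then $B(f,f)=A(f,f)$ by (13). Lemma 5.2 shows that $F=f$ will do.

Now let $\omega=\omega_1$ and $m\ge4$. In this proof, $X\lesssim Y$ means $X\le Cm^CY$ with an absolute constant $C$, and $\|\cdot\|$ is the $H^m$ norm. Put
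$$\eta=(1.27^2/3)^m<0.54^m.$$
By (7), (10) and (14), $|U(y)|\le|\tilde p(1)|\max(1,y)^{m-1}\le1.27^m\max(1,y)^{m-1}$ for $y\ge0$. Lemma 5.1 and (13) then give
$$|B(a,b)|\le1.27^m\|a\|\|b\|,\qquad\big|\tfrac12\{B(a,b)+B(b,a)\}-A(a,b)\big|\lesssim\eta\|a\|\|b\|. \tag{16}$$
Both forms are integrals of differential expressions. They therefore make sense when one argument has compact support and the other is locally in $H^m$, and they depend only on the values on that support.

*Step 1: a periodic weight.* For a function $v$, let $[v]=\sum_{l=0}^m\binom ml\|v^{(l)}\|_\infty$. By Leibniz' rule, $[vw]\le[v][w]$ and $\|va\|\lesssim[v]\|a\|$.

For odd $l$, let $c_l=1/\tilde p(l)$, and put $\tilde\varphi(u)=\sum c_le^{\iota lu}$. By Lemma 5.1, $\sum c_l=0$. Define
$$v_j=2\iota\sum_{l>2j}c_l=-2\iota\sum_{l<2j}c_l .$$
Then $\tilde\varphi(u)=\sin u\sum_jv_je^{2\iota ju}$. The number $v_0$ is real, and $|v_0|\ge|c_1|$ by (11). By (10),
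$$|v_j/v_0|\le C\,1.27^m(2|j|+1)^{1-2m}\qquad(j\neq0).$$
Since $[e^{2\iota ju}]=(2|j|+1)^m$, the real $\pi$-periodic function $V(u)=\tilde\varphi(u)/(v_0\sin u)$ satisfies
$$[V-1]+[V']\le C(1.27/3)^m. \tag{17}$$

Write $V_\theta(u)=V(u-\theta)$, $V^*_\theta(u)=V(\theta-u)$ and $e(u)=\sin(u-\theta)$. Then
$$V_\theta e=\tilde\varphi(\cdot-\theta)/v_0,\qquad V_\theta^*e=-\tilde\varphi(\theta-\cdot)/v_0.$$
Reflection interchanges a constant coefficient operator and its adjoint. So for compactly supported $b\in H^m$, the rescaled form of (8) gives
$$B(V_\theta e,V_\theta^*b)=\frac{\pi V(0)}{v_0}\sum_j(-1)^jb(\theta+j\pi)=-B(V_\theta b,V_\theta^*e). \tag{18}$$
Also $A(e,b)=0$, because $e''+e=0$.

*Step 2: adapting the weight to the net.* Let $M=2m^2$. Convolve the indicator of $[-M/2,M/2]$ with $m$ centered uniform densities of width $2m$, and call the result $\zeta$. Then $\|\zeta^{(l)}\|_\infty\le m^{-l}$ for $l\le m$, so $[\zeta]\le3$. The functions $\zeta_\nu=\zeta(\cdot-\nu M)$ sum to one, and $\zeta_\nu$ is supported in $[(\nu-1)M,(\nu+1)M]$.

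Choose a point $\theta_\nu$ of the net within $\pi$ of $\nu M$, and put
$$W=\sum_\nu\zeta_\nu V_{\theta_\nu},\qquad W^*=\sum_\nu\zeta_\nu V^*_{\theta_\nu},\qquad d_\nu=\max_{\mu=\nu\pm1}\operatorname{dist}(\theta_\mu-\theta_\nu,\pi\mathbb Z).$$
Let $e_\nu=\pm\sin(\cdot-\theta_\nu)$. The signs are chosen successively so that $e_{\nu\pm1}-e_\nu$ is a sinusoid of amplitude at most $d_\nu$.

At most two of the $\zeta_\nu$ are nonzero at any point, so (17) gives $[W-1]+[W^*-1]\le C(1.27/3)^m$. For large $m$ we may therefore define
$$r=f/W^*,\qquad F=Wr .$$
These functions have the same zeros as $f$, and $\|F\|,\|f\|\le2\|r\|$. We have $B(F,f)=A(r,r)+R(r,r)$, where $R$ is the symmetric form
$$R(a,b)=\tfrac12\{B(Wa,W^*b)+B(Wb,W^*a)\}-A(a,b).$$
By (16),
$$|R(a,b)|\lesssim\eta\|a\|\|b\|. \tag{19}$$

If $b$ is supported in $\operatorname{supp}\zeta_\nu$, we also have
$$|R(e_\nu,b)|\lesssim\eta\,d_\nu\|b\|. \tag{20}$$
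To see this, note that by (18) the left side would vanish if $W,W^*$ were replaced by $V_{\theta_\nu},V^*_{\theta_\nu}$. On $\operatorname{supp}\zeta_\nu$,
$$W-V_{\theta_\nu}=\sum_{\mu=\nu\pm1}\zeta_\mu(V_{\theta_\mu}-V_{\theta_\nu}).$$
By (17) and periodicity, the right side has $[\,\cdot\,]$-norm at most $Cd_\nu(1.27/3)^m$. The same holds for $W^*$. Finally, $e_\nu$ may be replaced by $(\zeta_{\nu-1}+\zeta_\nu+\zeta_{\nu+1})e_\nu$, whose norm is $\lesssim1$. The first bound in (16) now gives (20).

*Step 3: $r$ is locally close to a sinusoid.* Let $J_\nu=[(\nu-2)M,(\nu+2)M]$ and $G=r''+r$. Put
$$\mathcal E_\nu=\|G\|^2_{H^{m-2}(J_\nu)}+\sum_{[u_j,u_{j+1}]\subset J_\nu}\int_{u_j}^{u_{j+1}}(r'^2-r^2).$$
All terms are nonnegative, and $\sum\mathcal E_\nu\le5\mathcal E(r)$. Let $a_\nu=r'(\theta_\nu)/e_\nu'(\theta_\nu)$; only finitely many of these are nonzero. We claim that
$$\|r-a_\nu e_\nu\|^2_{H^m(J_\nu)}\lesssim\mathcal E_\nu,\qquad a_\nu^2d_\nu\lesssim\mathcal E_\nu,\qquad(a_{\nu+1}-a_\nu)^2\lesssim\mathcal E_\nu+\mathcal E_{\nu+1}. \tag{21}$$

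Since $r(\theta_\nu)=0$,
$$r(u)-a_\nu e_\nu(u)=\int_{\theta_\nu}^u\sin(u-t)G(t)\,dt.$$
This bounds the difference and its first derivative. Applying (15) to the difference gives the first claim.

For the second claim, consider the gaps between $\theta_{\nu-1}$ and $\theta_{\nu+1}$, with lengths $\ell_j=u_{j+1}-u_j$. Suppose first that all $\ell_j\ge\pi/2$. Then $\int e_\nu'^2$ over each gap is bounded below by an absolute constant. With integrals taken over the gap,
$$a_\nu^2(\pi-\ell_j)\le C(\pi-\ell_j)\int r'^2+C\int(r'-a_\nu e_\nu')^2\le C\int(r'^2-r^2)+C\int(r'-a_\nu e_\nu')^2,$$
by Wirtinger's inequality. Now sum over $j$ and use $d_\nu\le\sum(\pi-\ell_j)$.

Suppose instead that some $\ell_j<\pi/2$. From
$$0=r(u_{j+1})=r'(u_j)\sin\ell_j+\int_{u_j}^{u_{j+1}}\sin(u_{j+1}-t)G(t)\,dt$$
we get $|r'(u_j)|\le\int_{J_\nu}|G|$. The function $(r'+\iota r)e^{-\iota u}$ has derivative $Ge^{-\iota u}$, so $|a_\nu|\le2\int_{J_\nu}|G|$. As $d_\nu\le\pi/2$, the second claim holds in this case too.

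The third claim follows from the first two on taking $L_2(J_\nu\cap J_{\nu+1})$ norms in
$$(a_{\nu+1}-a_\nu)e_{\nu+1}=(r-a_\nu e_\nu)-(r-a_{\nu+1}e_{\nu+1})+a_\nu(e_\nu-e_{\nu+1}).$$

*Step 4: the remainder.* Write $r=X+Y$, where
$$X=\sum a_\nu\zeta_\nu e_\nu,\qquad Y=\sum b_\nu,\qquad b_\nu=\zeta_\nu(r-a_\nu e_\nu).$$
By (21), $\|b_\nu\|^2\lesssim\mathcal E_\nu$. Hence $|R(Y,Y)|\lesssim\eta\mathcal E(r)$ by (19).

On $\operatorname{supp}\zeta_\nu$ we have $X=a_\nu e_\nu+\sum_{\mu=\nu\pm1}\zeta_\mu(a_\mu e_\mu-a_\nu e_\nu)$. Thus (19)–(21) give
$$|R(X,b_\nu)|\lesssim\eta(\mathcal E_{\nu-1}+\mathcal E_\nu+\mathcal E_{\nu+1}),$$
and so $|R(X,Y)|\lesssim\eta\mathcal E(r)$.

The matrix $R_{\mu\nu}=R(\zeta_\mu e_\mu,\zeta_\nu e_\nu)$ is symmetric and tridiagonal, with $|R_{\mu\nu}|\lesssim\eta$. By (19) and (20), its row sums satisfy
$$\Big|\sum_\mu R_{\mu\nu}\Big|=\Big|R(e_\nu,\zeta_\nu e_\nu)+\sum_{\mu=\nu\pm1}R\big(\zeta_\mu(e_\mu-e_\nu),\zeta_\nu e_\nu\big)\Big|\lesssim\eta d_\nu .$$
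Consequently, by (21),
$$|R(X,X)|=\Big|\sum_\nu a_\nu^2\sum_\mu R_{\mu\nu}-\sum_\nu R_{\nu,\nu+1}(a_{\nu+1}-a_\nu)^2\Big|\lesssim\eta\mathcal E(r).$$

Combining these bounds with Lemma 5.2, we obtain
$$B(F,f)\ge\Big(\frac1{2m}-Cm^C0.54^m\Big)\mathcal E(r)\ge\frac{\mathcal E(r)}{4m}$$
once $m$ is at least an absolute constant $m_0$. The second part of Lemma 5.2 completes the proof. $\square$

Let $K(x,y)$ be the kernel of the projection $P$.

**Lemma 5.4.** *Suppose that neighboring spacings have ratio at most $\rho$ and that (3) holds. There are $\alpha,C>0$, depending only on $m,i,\rho$, such that*
$$\int_0^1|K(x,y)|\Big(1+\frac{|y-x|}{h(x)}\Big)^{i+\alpha}dy\le C,\qquad0\le x\le1 .$$

**Proof of Lemma 5.4.** Let $x\in I_\nu$. The assertion is invariant under dilation, so we take $h_\nu=1$ and work on $[0,t_{k+1}]$. Put $\psi=K(x,\cdot)$. As $\psi$ is a polynomial on $I_\nu$, we have $\|\psi\|_2^2=\psi(x)\le C\|\psi\|_2$, and so $\|\psi\|_2\le C$.

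With $s$ from Lemma 5.3, we show that
$$\int\psi(y)^2(1+|y-x|)^{2s+1}dy\le C. \tag{22}$$
The Cauchy–Schwarz inequality then gives the lemma with $\alpha=(s-i)/2$. By reflection and the bound on $\|\psi\|_2$, it suffices to treat $y>t_{\nu+1}$, with $\nu<k$.

Put $o=t_\nu-\rho/(\rho-1)$. By induction, $t_j-o\ge\rho h_j/(\rho-1)$ for $j\ge\nu$. Hence $h_{j+1}\le(\rho-1)(t_j-o)$, that is,
$$t_{j+1}-o\le\rho(t_j-o).$$
The points $\log(t_j-o)$, $\nu\le j\le k+1$, can therefore be continued in both directions to a $(\log\rho)$-net.

Define
$$\Psi(y)=\frac{(-1)^m}{(m-1)!}\int_0^{t_{k+1}}(t-y)_+^{m-1}\psi(t)\,dt .$$
Then $\Psi^{(m)}=\psi$ on $(0,t_{k+1})$, and $\Psi=0$ to the right of $t_{k+1}$. By the reproducing property, $\Psi(t_j)$ is a multiple of $(x-t_j)_+^{m-1}$, which is zero for $j\ge\nu$.

In particular, $\Psi$ has at least $m$ zeros, counted with multiplicity, in $[t_\nu,t_{\min(\nu+m,k+1)}]$. This interval has bounded length. Rolle's theorem and integration then give $\|\Psi\|_{H^m(I_{\nu+1})}\le C$.

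Let $\chi$ be a smooth cutoff, equal to 0 left of $t_\nu$ and to 1 right of $t_{\nu+1}$, with its first $m$ derivatives bounded by $C$. Define $f$ by
$$(\chi\Psi)(o+z)=z^{m-1-s}f(\log z).$$
It has compact support and vanishes on the net. If $f\ne0$, take $F$ from Lemma 5.3 and put $\Theta(o+z)=z^{m+s}F(\log z)$.

The function $\Theta\in H^m$ is supported in $[t_\nu,t_{k+1}]$ and vanishes at the knots. Integrating by parts $m$ times gives $\int\Theta^{(m)}\psi=0$. So, by (12),
$$c\|F\|_{H^m}\|f\|_{H^m}\le\int\Theta^{(m)}(\chi\Psi)^{(m)}=\int_{I_{\nu+1}}\Theta^{(m)}\{(\chi-1)\Psi\}^{(m)}\le C\|F\|_{H^m}.$$
In the last step we used $y-o\asymp1$ on $I_{\nu+1}$. Thus $\|f\|_{H^m}\le C$, and
$$\int_{t_{\nu+1}}^{t_{k+1}}\psi(y)^2(y-o)^{2s+1}dy\le\int\Big\{\prod_{j=0}^{m-1}(\partial+m-1-s-j)f\Big\}^2du\le C .$$
Since $1+|y-x|\le2(y-o)$ on this range, (22) follows. $\square$

**Proof of Theorem 3.1.** The passage from $P$ to $P_n$ is a perturbation argument, in the spirit of Huang (2003) and Keryan and Passenbrunner (2020). When integrating against $Q_n$, we assign each knot to just one interval.

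For $v\in C^1(I_j)$, let $|v|_j=\sup_{I_j}|v|+h_j\sup_{I_j}|v'|$. Integration by parts gives
$$\Big|\int_{I_j}v\,d(Q_n-Q)\Big|\le\Delta_nh_j|v|_j. \tag{23}$$
For polynomials of bounded degree, $h_j|v|_j\le C\int_{I_j}|v|$. Hence, for small $\Delta_n$,
$$\int\psi^2dQ_n\ge c\|\psi\|_2^2,\qquad\psi\in S(m,\underline t). \tag{24}$$
This proves uniqueness. It also gives (5), because
$$\operatorname{Var}\hat g^{(i)}(x)=\frac{\sigma^2}n\sup_{\psi\ne0}\frac{\psi^{(i)}(x)^2}{\int\psi^2dQ_n}$$
and, by equivalence of norms on polynomials,
$$|\psi^{(i)}(x)|\le Ch(x)^{-i-1/2}\|\psi\|_2. \tag{25}$$

Next we show that $\|(P_ng)^{(i)}\|_\infty\le C$ when $\|g^{(i)}\|_\infty\le1$. Fix $x$ and put $w(y)=h(x)+|y-x|$. Subtracting the Taylor polynomial of degree $i-1$ at $x$ does not change $(P_ng)^{(i)}$. We may thus assume that $|g|\le w^i$ and $|g'|\le w^{i-1}$.

By A1, $h(y)\le\rho w(y)$. Hence $w$ varies by a bounded factor on each $I_j$, and
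$$w(z)\le\rho\,w(y)\{1+|z-y|/h(y)\}.$$
Lemma 5.4 therefore gives $|Pg|\le Cw^i$.

Let $\Lambda=\sup|P_ng|/w^i$ and $r=g-P_ng$. Then $|r|_j\le C(1+\Lambda)\min_{I_j}w^i$. Since $\int K(y,\cdot)\,r\,dQ_n=0$,
$$(Pg-P_ng)(y)=\int K(y,z)r(z)\Big\{1-\frac{q(z)}{q(y)}\Big\}dz+\frac1{q(y)}\int K(y,\cdot)\,r\,d(Q-Q_n).$$
Split the first integral at $|z-y|=\sqrt h$, and apply (23) to the second. By Lemma 5.4, the right side is at most
$$C(1+\Lambda)\,w(y)^i\Big\{\sup_{|z-z'|\le\sqrt h}|q(z)-q(z')|+h^{\alpha/2}+\Delta_n\Big\}$$
in absolute value. For small $h+\Delta_n$ this gives $\Lambda\le C+(1+\Lambda)/2$, so $\Lambda$ is bounded.

Thus $|P_ng|\le Ch(x)^i$ on the knot interval containing $x$. Markov's inequality for polynomials gives $|(P_ng)^{(i)}(x)|\le C$.

Applying this bound to $g-\psi$ for $\psi\in S(m,\underline t)$ proves (4), since $\psi^{(i)}$ ranges over $S(m-i,\underline t)$. Finally, for arbitrary knots, the uniform distance of a continuous $v$ from $S(l,\underline t)$ tends to zero with $h$, and it is at most $C_lh^l\|v^{(l)}\|_\infty$ for $v\in C^l$ (de Boor (1978), Chapter XII). This gives the remaining assertions. $\square$

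**Proof of Theorem 3.2.** Choose $\lambda\in(1,\rho)$ with $T(\lambda)<0$, and let $\omega=\pi/\log\lambda$. By (9), $\Gamma_i(\omega)<0$. On the other hand, $p_0(\xi)$ has argument $-\arctan(m/\xi)$ for $\xi>0$, so $\Gamma_0(\omega)>0$. Hence $\Gamma_s(\omega)=0$ for some $s\in(0,i)$. We take $\kappa=i-s$.

By (8), $\Psi(z)=z^{m+s}\varphi(\log z)$ is a spline of order $2m$ on $(0,\infty)$ with knots $\lambda^j$, $j\in\mathbb Z$. It vanishes at every knot, and its derivative of order $2m-1$ has a nonzero jump there. Therefore $\psi=\Psi^{(m)}$ is a spline of order $m$ with
$$\psi(\lambda z)=-\lambda^s\psi(z),$$
and $\psi^{(i)}(z_0)\ne0$ for some $z_0\in(1,\lambda)$. Integration by parts shows that $\psi$ is orthogonal to every B-spline of order $m$ on these knots.

*The knots.* Write $a=a_n$ and $b=b_n$. Let $\ell$ be the largest integer with $b\lambda^\ell\le a$, so that $\ell\to\infty$. Let $J\ge m$ be a fixed integer, chosen below, and put $o=1/2-b\lambda^Jz_0$.

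Take the knots $o+b\lambda^j$, $0\le j\le\ell$, together with their reflections about $o+b$. The two remaining parts of $[0,1]$ have lengths tending to $1/2$. Divide each into equal intervals of length $(1+o(1))b(\lambda^\ell-\lambda^{\ell-1})$. For large $n$, A1 and A2 hold, with $h\asymp a$ and $h_{\min}\asymp b$.

*The function.* Number the normalized B-splines $N_j$ consecutively, so that the support of $N_0$ starts at $o+b$. Expand $\psi\{(x-o)/(b\lambda^\ell)\}$ in B-splines on the infinite geometric mesh. By self-similarity, the $j$th coefficient has modulus proportional to $\lambda^{s(j-\ell)}$.

Retain the terms $0\le j\le\ell-m$, and call their sum $\tilde\psi$. It belongs to $S(m,\underline t)$ and agrees with the full expansion on $[o+b\lambda^{m-1},o+b\lambda^{\ell-m+1}]$. Hence $\int\tilde\psi N_j=0$ unless
$$-m<j<m-1\qquad\text{or}\qquad\ell-2m+1<j<\ell. \tag{26}$$

For each $j$ in (26), pick a knot interval $I$ in the support of $N_j$. The $m$ B-splines that are nonzero on $I$ form a basis of the polynomials of degree less than $m$. By compactness, the condition number of this basis, after scaling $I$ to unit length, is bounded in terms of $m$ and $\rho$. Multiplying a fixed smooth bump by a suitable polynomial, we obtain a function $\gamma_j$ supported in $I$ with
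$$\int\gamma_jN_{j'}=1_{\{j=j'\}}\ \text{ for all }j',\qquad\|\gamma_j^{(l)}\|_\infty\le C_l|I|^{-1-l}.$$

Let $g_L$ and $g_R$ be the sums of $(\int\tilde\psi N_j)\gamma_j$ over the first and second ranges in (26). Then
$$P(g_L+g_R)=\tilde\psi,\qquad\|g_L\|_2\le C\lambda^{-s\ell}b^{1/2},\qquad\|g_R^{(l)}\|_\infty\le C_la^{-l}.$$
For large $n$, $g_R$ vanishes near $1/2$.

*The bias.* By self-similarity and (25),
$$|\tilde\psi^{(i)}(1/2)|=\lambda^{sJ}|\psi^{(i)}(z_0)|\,\lambda^{-s\ell}(b\lambda^J)^{-i},\qquad|(Pg_L)^{(i)}(1/2)|\le C\lambda^{-s\ell}(b\lambda^J)^{-i},$$
where $C$ does not depend on $J$. Fix $J$ so large that $\lambda^{sJ}|\psi^{(i)}(z_0)|\ge2C$. Then
$$|(Pg_R)^{(i)}(1/2)|\ge c\,a^{-i}(a/b)^\kappa. \tag{27}$$

It remains to replace $P$ by $P_n$. Let $v=P_ng_R-Pg_R$. Here $Q$ is Lebesgue measure, so (23), (24) and the Cauchy–Schwarz inequality give
$$c\|v\|_2^2\le\int v^2dQ_n=\int v\,(g_R-Pg_R)\,d(Q_n-Q)\le C\Delta_n\|v\|_2(1+\|Pg_R\|_2).$$
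Thus $\|v\|_2\le C/(nb)$. By (25), $|v^{(i)}(1/2)|\le C/(nb^{i+3/2})$, which tends to zero because $i+3/2\le2i+1$. So (27) also holds for $P_n$, and $g_n=h^mg_R$ proves (a).

For (b), take $a_n=1/\log n$ and $b_n=n^{-1/(2i+2)}$. The variance tends to zero uniformly by (5). The maps $g\mapsto(P_ng-g)^{(i)}(1/2)$ are continuous linear functionals on the Fréchet space $C^\infty[0,1]$. If they were bounded for each $g$, the Banach–Steinhaus theorem would bound all of them by $C\|g\|_{C^l}$ for a single $l$. But $\|g_n\|_{C^l}$ is at most a power of $\log n$, while by (a) the value at $g_n$ exceeds a positive power of $n$. This contradiction proves (b). $\square$

**Proof of Theorem 3.3.** Theorem 3.1 gives $\rho^*\ge\rho_0$, and $\rho^*\ge\rho_1$ when $m\ge m_0$. Theorem 3.2(b) gives $\rho^*\le\rho_1$. The last inequality in (6) is contained in Lemma 5.1.

The $2i+1$ angles in (1) have average $\pi/(4i+2)$ at $\omega_0$. Hence
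$$m-i\le\omega_0\tan\frac{\pi}{4i+2}\le m+i,$$
and the limit follows from (6). $\square$
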